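# AN INVENTORY MODEL WITH LIMITED PRODUCTION CAPACITY AND NONCONVEX COSTS: THE DISCOUNTED-COST CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single-item, periodic-review inventory model with i.i.d. demands, backorders, linear production costs and a finite production capacity. Costs are discounted and grow at most polynomially, and demand has the corresponding moment. Federgruen and Zipkin proved that a modified base-stock policy is optimal when the one-period cost is convex. We determine how far convexity can be dropped over an infinite horizon. Given any monotone, absolutely continuous expected holding and shortage costs (net of interest on the production cost), such a policy, with a possibly infinite level, is optimal for every weighting of the two if and only if an explicit index is nondecreasing.

When demand has a density, let $V$ be demand plus the discounted shortfall. The policy is optimal for all convex holding costs and all monotone shortage costs exactly when the distribution function of $V$ is log-concave. The roles of the two costs can be exchanged exactly when the survival function of $V$ is log-concave, and both can be nonconvex exactly when its density is. The first condition holds if demand has a log-concave distribution function and a density that is nonincreasing above the capacity. For these demands we also treat finite horizons, provided the shortage cost grows at least as fast as the production cost. The second condition fails for every bounded demand that can exceed the capacity.

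## 1. Introduction.

This paper continues the study of the model of Federgruen and Zipkin [6], [7]. One item is produced at linear cost, at most $b$ units per period, to meet nonnegative i.i.d. demands. Shortages are backordered and the data are stationary. The main theorem of [7] states that, with a convex one-period cost, discounted cost is minimized by a *modified base-stock policy*, which produces whatever brings the stock nearest to a fixed level. Convexity excludes common costs, such as a lump-sum stockout penalty, a concave or stepwise backorder cost, or a fixed charge for overflow storage.

Our aim is to replace convexity by conditions that are both necessary and sufficient. We assume polynomial growth of costs and a matching moment of demand. We allow the base-stock level to be infinite, and we include in the costs the interest on the production cost. Let $W$ be the discounted shortfall, defined in §2. Our main result, Theorem 4, concerns the infinite horizon and absolutely continuous costs $L_1+pL_2$, with $L_1$ nondecreasing and $L_2$ nonincreasing. A modified base-stock policy is optimal for every $p>0$ if and only if

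$$\frac{E L_1'(y-W)}{-E L_2'(y-W)}$$

is nondecreasing in $y$. The optimal level is where this index crosses $p$. Convex costs always pass the test, so the infinite-horizon optimality theorem of [7] is a special case.

Suppose also that demand $D$ has a density and that costs are charged on ending inventory. Put $V=W+D$. Theorem 5 gives the exact condition under which a modified base-stock policy is optimal for all costs in each of the following classes.

| | convex shortage cost | any monotone shortage cost |
|---|---|---|
| **convex holding cost** | no condition [7] | $V$ has a log-concave distribution function |
| **any monotone holding cost** | $V$ has a log-concave survival function | $V$ has a log-concave density |

The two nonconvexities behave differently (Theorem 6). Every monotone shortage cost is allowed for gamma, lognormal, Weibull and truncated normal demands once $b$ is at least the mode. In contrast, for every bounded demand with a density that can exceed $b$, some fixed holding charge destroys base-stock optimality.

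Without a capacity limit, nonconvex costs are well understood. Quasi-convexity of the one-period cost suffices (Veinott [19]). Nonlinear shortage costs are treated by Aneja and Noori [1], Huh et al. [10] and Rosling [15]. The last of these identifies log-concavity of the demand distribution function as the key condition, and is the closest precedent for our table. Corollary 2 shows that Veinott's condition is insufficient whenever demand can exceed the capacity.

With a capacity limit, the extensions of [7] known to us keep convex one-period costs. They include uncertain capacity [5], periodic data [12], setup costs (see [16] and its references) and the continuous-time analogue for Lévy processes [14]. Chao, Xu and Yang [3] allow quasi-convex costs, but in a continuous-review, average-cost model with Poisson demand. We do not treat setup costs.

Several of our tools are borrowed. The shortfall representation of a base-stock policy is due to Tayur [18] and Glasserman [9], and an equivalent form appears in [7, §5]. Solving for a threshold through a Wiener–Hopf factor is familiar in optimal stopping [4], [17]. Certifying threshold policies for all values of a price by a monotone index parallels Niño-Mora's work [13] on two-action bandits.

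§2 gives the notation and two lemmas. §3 treats finite horizons and their limit, for a restricted class of demands and costs. §4 proves the necessary and sufficient conditions for the infinite horizon. §5 translates them into conditions on demand.

## 2. Notation and assumptions.

$D_t$ = demand in period $t\ge 0$; these are i.i.d. copies of $D\ge 0$, which has distribution function $F$.

$D^{(t)}=D_0+\dots+D_{t-1}$, and $Z_t=D^{(t)}-tb$.

$b$ = capacity, $0<b<\infty$.

$c$ = unit production cost, $c\ge0$.

$\alpha$ = discount factor, $0<\alpha<1$.

$x_t,\ y_t$ = inventory before and after production; $y_t\in Y(x_t)=[x_t,x_t+b]$ and $x_{t+1}=y_t-D_t$.

$G(y)$ = expected one-period cost other than production cost.

$L(y)=(1-\alpha)cy+G(y)$, the *net* one-period cost.

$\delta[S]$ = the policy $y=\min\{\max\{x,S\},x+b\}$, for $S\in[-\infty,\infty]$.

Thus $\delta[-\infty]$ never produces and $\delta[\infty]$ always produces $b$. A policy is *optimal* if it minimizes $E\sum_t\alpha^t[c(y_t-x_t)+G(y_t)]$ among all nonanticipative policies, from every initial state.

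Fix $\rho\ge1$. Call a function $K$ *regular* if it is absolutely continuous on bounded intervals and $\int_{-r}^r|K'|=O(r^\rho)$ as $r\to\infty$. The following hold throughout.

**Assumption 1.** $G$ is regular.

**Assumption 2.** $ED^\rho<\infty$.

Both follow from the assumptions of [7]. Relations involving derivatives are understood to hold almost everywhere.

We say that $S\in[-\infty,\infty]$ is a *bottom* of $K$ if $K$ is nonincreasing on $(-\infty,S]$ and nondecreasing on $[S,\infty)$. A continuous function has a bottom exactly when it is quasi-convex, and its bottoms then form a closed interval. If $S$ is a bottom of $K$, then $\delta[S](x)$ minimizes $K$ over $Y(x)$.

**Lemma 1.** *Under every policy starting at $x$, $|x_t|$ and $|y_t|$ are at most $R_t=|x|+(t+1)b+D^{(t)}$, and $ER_t^\rho\le C(|x|^\rho+(t+1)^\rho)$ for a constant $C$. The expected discounted cost is finite and equals*

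$$-cx+\frac{\alpha cED}{1-\alpha}+E\sum_{t\ge0}\alpha^tL(y_t).\tag{1}$$

*Proof.* The first bound is immediate, and $E(D^{(t)})^\rho\le t^\rho ED^\rho$ by Minkowski's inequality. Hence all the series converge absolutely. Substituting $x_{t+1}=y_t-D_t$ gives (1). ∎

We call the last term of (1) the *net cost* of the policy. Lemma 1 also shows that $\alpha^tE\psi(x_t)$ and $\alpha^tE\psi(y_t)$ tend to zero whenever $|\psi(x)|\le C(1+|x|^\rho)$. This justifies each iteration of a functional equation below.

Let $N$ be independent of the demands, with $\Pr\{N=t\}=(1-\alpha)\alpha^t$ for $t\ge 0$. Define

$$W=\max_{0\le t\le N}Z_t,\qquad V=W+D,\qquad \Gamma(y)=EL(y-W),$$

where $D$ is independent of $W$. If $S$ is finite and $x\in[S-b,S]$, then under $\delta[S]$ we have $y_t=S-W_t$, where $W_0=0$ and $W_{t+1}=(W_t+D_t-b)^+$. Since $W_t$ is distributed as $\max_{i\le t}Z_i$, the variable $W_N$ is distributed as $W$. Therefore

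$$\text{the net cost of }\delta[S]\text{ from any }x\in[S-b,S]\text{ is }\Gamma(S)/(1-\alpha).\tag{2}$$

A *cost curve* is a nondecreasing function on $[0,\infty)$ that vanishes at $0$ and is $O(z^\rho)$. It may have jumps, and a jump at $0$ is an atom of its Stieltjes measure. The next lemma collects one-period facts of a classical kind (cf. [11], [15]).

**Lemma 2.** *Let $X\ge0$ have density $f_X$, distribution function $F_X$, and $EX^\rho<\infty$. Let $\eta,\sigma$ be cost curves, and put*

$$J(y)=E[\eta((y-X)^+)+\sigma((X-y)^+)].$$

*Then $J$ is regular. It has a bottom in each of these cases:*

(a) *$\eta$ is convex and $F_X$ is log-concave;*

(b) *$\sigma$ is convex and $1-F_X$ is log-concave;*

(c) *$f_X$ is log-concave.*

*In case* (a), *$J$ is convex to the right of any bottom. If in addition $f_X$ is nonincreasing on $(b,\infty)$, then $J$ is convex on $[b,\infty)$.*

*Proof.* By Fubini's theorem $J$ is regular and $J'=j_1-j_2$, where

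$$j_1(y)=\int f_X(y-z)\,d\eta(z),\qquad j_2(y)=\int f_X(y+z)\,d\sigma(z).$$

Let $w$ be the function assumed log-concave, and let $\Lambda$ be the interior of $\{w>0\}$. For $z\ge0$ and $y\in\Lambda$, the ratio $w(y-z)/w(y)$ is nondecreasing in $y$, and $w(y+z)/w(y)$ is nonincreasing. In every case $j_1=0$ to the left of $\Lambda$ and $j_2=0$ to its right. So it suffices to show that, on $\Lambda$, $j_1/w$ is nondecreasing and $j_2/w$ is nonincreasing.

In case (c) this is immediate.

In case (a), write $\eta(z)=\int(z-s)^+\kappa(ds)$ for a measure $\kappa$ on $[0,\infty)$. Then $j_1(y)=\int w(y-s)\kappa(ds)$, so $j_1/w$ is nondecreasing. Also $f_X=rw$ on $\Lambda$, with $r\ge0$ nonincreasing. Hence

$$j_2(y)/w(y)=\int r(y+z)\,\frac{w(y+z)}{w(y)}\,d\sigma(z)$$

is nonincreasing.

In case (b), symmetrically, $j_2(y)=\int w(y+s)\kappa(ds)$ for some $\kappa$, and $f_X=rw$ with $r\ge 0$ nondecreasing. The same argument applies.

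Return to case (a). To the right of a bottom, $J'$ vanishes off $\Lambda$, and on $\Lambda$ it is the product of the nonnegative nondecreasing functions $J'/F_X$ and $F_X$. So $J'$ is nondecreasing there. Finally, $j_1$ is nondecreasing everywhere, and $j_2$ is nonincreasing on $(b,\infty)$ if $f_X$ is. ∎

## 3. Finite-horizon problems.

In this section $G(y)=Eh(y-D)$, and we make two further assumptions.

**Assumption 3.** $F$ is log-concave, and $D$ has a density that is nonincreasing on $(b,\infty)$.

**Assumption 4.** (a) $h(0)=0$ and $h(x)=O(|x|^\rho)$. (b) $h$ is convex, nondecreasing and unbounded on $[0,\infty)$. (c) $cx+h(x)$ is nonincreasing on $(-\infty,0]$.

Gamma, lognormal, Weibull, uniform and truncated normal laws have log-concave distribution functions [2]. They satisfy Assumption 3 when $b$ is at least a mode. For the first two, $b\ge ED$ is enough. Assumption 4(c) says that the shortage cost grows at least at rate $c$. It requires neither convexity nor continuity.

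Let $v_n$ be the minimal $n$-period cost, so that $v_0=0$ and $v_n\ge0$. Put $I_0(x)=cx$ and $\ell(x)=(1-\alpha)cx+h(x)$. For $n\ge1$ the dynamic programming equations can be written

$$\begin{aligned}
M_n(x)&=cx+h(x)+\alpha v_{n-1}(x)=\ell(x)+\alpha I_{n-1}(x),\\
J_n(y)&=cED+EM_n(y-D),\\
I_n(x)&=\min\{J_n(y):y\in Y(x)\},\qquad v_n(x)=-cx+I_n(x).
\end{aligned}$$

All these functions are $O(|x|^\rho)$. Since $M_n\ge cx+h\ge 0$, both $M_n$ and $J_n$ tend to $\infty$ on the right.

**Theorem 1.** *Under Assumptions 3 and 4, for all $n\ge1$:*

(a) *$M_n$ has a finite bottom $m_n\ge0$ and is convex on $[m_n,\infty)$.*

(b) *$J_n$ has a largest bottom $y_n^*\in[m_n,\infty)$, and $\delta[y_n^*]$ is optimal with $n$ periods remaining.*

(c) *$I_n$ is continuous, and convex on $[m_n,\infty)$.*

(d) *$I_n-I_{n-1}$ is nonincreasing on $(-\infty,y_n^*]$.*

(e) *$y_{n+1}^*\ge y_n^*$.*

*Proof.* We first show that (a) implies (b) and (c). Apply Lemma 2(a) with $X=D$, after moving the origin to $m_n$. It shows that $J_n$ is continuous, has a bottom, and is convex both to the right of any bottom and on $[m_n+b,\infty)$. Since $D\ge0$, $J_n$ is nonincreasing on $(-\infty,m_n]$. This proves (b), and

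$$I_n(x)=\begin{cases}J_n(x+b),&x\le y_n^*-b,\\ J_n(y_n^*),&y_n^*-b\le x\le y_n^*,\\ J_n(x),&x\ge y_n^*.\end{cases}$$

On $[m_n,\infty)$ the first piece, if present, is convex and nonincreasing. The second is constant, and the third is convex and nondecreasing. This gives (c).

We now use induction. For $n=1$, (a) holds with $m_1=0$. Part (d) holds because $I_1$ is nonincreasing on $(-\infty,y_1^*]$ and $I_0$ is nondecreasing.

Assume (a)–(d) for $n$. By (c), $M_{n+1}=\ell+\alpha I_n$ is continuous and convex on $[m_n,\infty)$. By (a) and (d),

$$M_{n+1}=M_n+\alpha(I_n-I_{n-1})$$

is nonincreasing on $(-\infty,m_n]$. Taking $m_{n+1}$ to minimize $M_{n+1}$ over $[m_n,\infty)$ gives (a), and hence (b) and (c), for $n+1$.

Next, (d) shows that

$$J_{n+1}(y)-J_n(y)=\alpha E(I_n-I_{n-1})(y-D)$$

is nonincreasing on $(-\infty,y_n^*]$. So $J_{n+1}$ is nonincreasing there, which gives (e).

For $x\le y_n^*-b$, the difference $(I_{n+1}-I_n)(x)=(J_{n+1}-J_n)(x+b)$ is nonincreasing. On $[y_n^*-b,y_{n+1}^*]$, $I_{n+1}$ is nonincreasing and $I_n$ is nondecreasing. This proves (d) for $n+1$. ∎

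Parts (d) and (e) correspond to [7, Theorem 2(d), (f)]. There they are consequences of convexity. Here (d) is what allows the induction to proceed without it.

**Theorem 2.** *Under Assumptions 3 and 4, $y_\infty^*=\lim y_n^*$ is finite, $v_n$ converges to the minimal infinite-horizon cost $v_\infty$, and $\delta[y_\infty^*]$ is optimal.*

*Proof.* Lemma 1 bounds the cost incurred after the first $n$ periods, uniformly over policies. Hence $|v_\infty(x)-v_n(x)|\le\epsilon_n(1+|x|^\rho)$ with $\epsilon_n\to0$. So $J_n$ converges, uniformly on bounded sets, to

$$J_\infty(y)=cy+G(y)+\alpha Ev_\infty(y-D).$$

The limit is continuous and has $y_\infty^*$ as a bottom. It tends to $\infty$ on the right, so $y_\infty^*<\infty$. Passing to the limit in $v_n(x)=-cx+J_n(\delta[y_n^*](x))$ gives $v_\infty(x)=-cx+J_\infty(\delta[y_\infty^*](x))$. Iterating this equation shows that $v_\infty$ is the cost of $\delta[y_\infty^*]$. ∎

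## 4. Optimality conditions for the infinite-horizon problem.

From here on the horizon is infinite, and only Assumptions 1 and 2 are in force. In this section $D$ need not have a density.

For a finite measure $\pi$, write $\pi*\phi(y)=\int\phi(y-w)\pi(dw)$. Let $\mu$ and $\nu$ be the laws of $D$ and $D-b$, and let $1$ denote the unit mass at zero. Let $\tau$ be the first $t\ge1$ with $Z_t>0$, and $\tau'$ the first $t\ge1$ with $Z_t\le0$. Define the discounted ladder measures

$$A(\cdot)=E[\alpha^{\tau};\,Z_\tau\in\cdot\,],\qquad B(\cdot)=E[\alpha^{\tau'};\,Z_{\tau'}\in\cdot\,].$$

They are carried by $(0,\infty)$ and $(-\infty,0]$ respectively, and each has mass at most $\alpha$. The Wiener–Hopf factorization (Feller [8, §XVIII.3]) states that

$$1-\alpha\nu=(1-A)*(1-B).\tag{3}$$

The convolution inverses of $1-A$, $1-B$ and $1-\alpha\mu$ are the positive measures

$$U_A=\sum_{k\ge0}A^{*k},\qquad U_B=\sum_{k\ge0}B^{*k},\qquad U_D=\sum_{k\ge0}\alpha^k\mu^{*k}.$$

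The first two are dominated by $\sum_t\alpha^t\nu^{*t}$, so all three have finite moments of order $\rho$. Convolution with any of the measures above therefore preserves the condition $\int_{-r}^r|\phi|=O(r^\rho)$, and such convolutions may be freely reordered.

Let $q$ be the mass of $A$. Decomposing at the ladder epochs, and using the lack of memory of $N$, gives

$$\Pr\{W\in\cdot\,\}=(1-q)U_A.\tag{4}$$

Put $\varphi=U_A*L'$, so that $\Gamma'=(1-q)\varphi$.

Let $J_S(y)=E\sum_t\alpha^tL(y_t)$ when $y_0=y$ and $\delta[S]$ is used from period 1 on. The net cost of $\delta[S]$ from $x$ is $J_S(\delta[S](x))$. By iteration, $J_S$ is the only solution bounded by a multiple of $1+|y|^\rho$ of

$$K(y)=L(y)+\alpha EK(\delta[S](y-D)).\tag{5}$$

We begin with an exact test for a single cost function and a single level.

**Theorem 3.** *Let $S\in[-\infty,\infty]$, $\varphi_<=\varphi\mathbf 1_{(-\infty,S)}$ and $\varphi_>=\varphi\mathbf 1_{(S,\infty)}$. Put*

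$$k_<=U_B*\varphi_<,\qquad k_>=U_D*(1-A)*\varphi_>.$$

(a) *$J_S$ is regular, with $J_S'=k_<$ on $(-\infty,S)$ and $J_S'=k_>$ on $(S,\infty)$.*

(b) *$\delta[S]$ is optimal if and only if $S$ is a bottom of $J_S$, that is, $k_<\le0\le k_>$.*

*Proof.* (a) The supports of the measures show that $k_<$ vanishes to the right of $S$ and $k_>$ vanishes to the left. By (3),

$$(1-\alpha\nu)*k_<+(1-\alpha\mu)*k_>=(1-A)*\varphi=L'.$$

With $k=k_<+k_>$, this reads

$$k(y)=L'(y)+\alpha E[k_<(y-D+b)+k_>(y-D)].$$

Let $K$ be an indefinite integral of $k$. The function $K(\delta[S](x))$ is regular, with derivative $k_<(x+b)+k_>(x)$. By Fubini's theorem the two sides of (5) therefore differ by a constant. Since $\alpha<1$, adding a suitable constant to $K$ makes (5) hold. Then $K=J_S$.

(b) Suppose $S$ is a bottom of $J_S$, and let $w(x)=J_S(\delta[S](x))$. Then

$$w(x)\le J_S(y)=L(y)+\alpha Ew(y-D)\qquad\text{for all }y\in Y(x).$$

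Iterating along any policy shows that its net cost is at least $w$.

Conversely, let $\delta[S]$ be optimal. A deviation in the first period cannot help, so $J_S(\delta[S](x))\le J_S(y)$ for $y\in Y(x)$. Taking $x\ge S$ shows that $J_S$ is nondecreasing on $[S,\infty)$. Taking $x\le S-b$ shows that it is nonincreasing on $(-\infty,S]$. ∎

Now let $L_1$ be nondecreasing and $L_2$ nonincreasing, both regular, and consider the net costs

$$L=L_1+pL_2,\qquad p>0.$$

Every regular $L$ belongs to such a family. Define

$$\varphi_1=U_A*L_1'\ge0,\qquad\varphi_2=-U_A*L_2'\ge0.$$

On $\Omega=\{\varphi_1+\varphi_2>0\}$ define the *index* $\iota=\varphi_1/\varphi_2\in[0,\infty]$. By (4), this is the ratio displayed in §1.

**Theorem 4.** *The following are equivalent.*

(a) *For every $p>0$, some $\delta[S]$ with $S\in[-\infty,\infty]$ is optimal.*

(b) *For every $p>0$, the function $\Gamma(y)=E(L_1+pL_2)(y-W)$ has a bottom.*

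(c) *$\iota$ agrees almost everywhere on $\Omega$ with a nondecreasing function from $\mathbb R$ to $[0,\infty]$.*

*When these hold, for each $p$ the policy $\delta[S]$ is optimal if and only if $S$ is a bottom of $\Gamma$.*

*Proof.* **(b) is equivalent to (c).** On $\Omega$, the function $\varphi=\varphi_1-p\varphi_2$ has the sign of $\iota-p$, and off $\Omega$ it vanishes. So (c) implies (b).

Given (b), choose a bottom for each rational $p$. Discard one null set, containing these bottoms, outside which all the corresponding sign conditions on $\varphi$ hold. Suppose two remaining points $y<y'$ of $\Omega$ had $\iota(y)>\iota(y')$. A rational $p$ between these values would give $\varphi(y)>0>\varphi(y')$, which is impossible. So $\iota$ is nondecreasing on the remaining set, and it extends monotonically to $\mathbb R$.

**(b) and (c) imply (a).** Fix $p$ and any bottom $S$ of $\Gamma$. Then $\varphi_<\le0$, so $k_<\le0$.

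Take $\iota$ nondecreasing on $\mathbb R$ and put $m=(1-p/\iota)^+$, with $m=0$ where $\iota=0$. The function $m$ is nondecreasing, with values in $[0,1]$, and

$$\varphi_>=\max\{\varphi,0\}=m\varphi_1.$$

Since $A$ is carried by $(0,\infty)$ and $\varphi_1\ge0$, we have $A*(m\varphi_1)\le m\cdot(A*\varphi_1)$. Therefore

$$(1-A)*\varphi_>\ \ge\ m\cdot\big((1-A)*\varphi_1\big)=mL_1'\ \ge\ 0.$$

Hence $k_>\ge0$, and $\delta[S]$ is optimal by Theorem 3.

**(a) implies (b).** We show that every optimal level is a bottom of $\Gamma$, which also completes the last assertion.

For $\theta\in[0,1]$ let $L^\theta=(1-\theta)L_1+\theta L_2$ and $\Gamma^\theta(y)=EL^\theta(y-W)$. Let $\Sigma(\theta)$ be the set of $S$ for which $\delta[S]$ is optimal under $L^\theta$. By (a), it is nonempty for $0<\theta<1$. Also $-\infty\in\Sigma(0)$ and $\infty\in\Sigma(1)$, because these two policies make every $y_t$ respectively as small and as large as possible. We need three facts.

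(i) *The graph of $\Sigma$ is closed in $[0,1]\times[-\infty,\infty]$.* Under $\delta[S]$, each $y_t$ is a continuous function of $S$. By Lemma 1 and dominated convergence, the net cost of $\delta[S]$ from $x$ is jointly continuous in $(\theta,S)$. The net cost of any fixed policy is affine in $\theta$. So the inequalities that define optimality pass to the limit.

(ii) *Each $\Sigma(\theta)$ is an interval.* Let $S'<S<S''$ with $S',S''\in\Sigma(\theta)$. The two optimal policies have equal costs, so $J_{S'}=J_{S''}$; call this function $J$. By Theorem 3, $S'$ and $S''$ are bottoms of $J$, and hence so is $S$. Thus $J(\delta[S](x))=J(\delta[S'](x))$ for all $x$, and $J$ solves (5) for $S$. So $J=J_S$, and $S\in\Sigma(\theta)$ by Theorem 3.

(iii) *If $S\in\Sigma(\theta)$ is finite and $|S'-S|\le b$, then $\Gamma^\theta(S)\le\Gamma^\theta(S')$.* This follows by applying (2) to both policies at $x=\min\{S,S'\}$.

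Fix $\theta_0\in(0,1)$ and $S_0\in\Sigma(\theta_0)$, and take any finite $S>S_0$. Consider the set of $\theta\in[\theta_0,1]$ for which $\Sigma(\theta)$ meets $[-\infty,S]$, and the set for which it meets $[S,\infty]$. These two sets are closed by (i) and compactness. They cover $[\theta_0,1]$, and they contain $\theta_0$ and $1$ respectively. So they intersect, and by (ii), $S\in\Sigma(\theta)$ for some $\theta\ge\theta_0$.

The function

$$\Gamma^{\theta_0}(y)-\Gamma^\theta(y)=(\theta-\theta_0)E(L_1-L_2)(y-W)$$

is nondecreasing. Hence, by (iii), for $S\le S'\le S+b$,

$$\Gamma^{\theta_0}(S')-\Gamma^{\theta_0}(S)\ge\Gamma^\theta(S')-\Gamma^\theta(S)\ge0.$$

As $S>S_0$ was arbitrary, $\Gamma^{\theta_0}$ is nondecreasing to the right of $S_0$. The same argument with $\theta\in[0,\theta_0]$ and $S-b\le S'\le S<S_0$ shows that it is nonincreasing to the left. Finally, $L^{\theta_0}$ is a positive multiple of $L_1+pL_2$ with $p=\theta_0/(1-\theta_0)$, and every $p>0$ arises in this way. ∎

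**Corollary 1.** *If $L$ is convex, then $\Gamma$ has a bottom, and $\delta[S]$ is optimal exactly when $S$ is one.*

*Proof.* Take $L_1'=\max\{L',0\}$, $L_2'=\min\{L',0\}$ and $p=1$. Then $\varphi_1$ is nondecreasing and $\varphi_2$ is nonincreasing, so (c) holds. ∎

Under the assumptions of [7], $\Gamma$ tends to $\infty$ at both ends, so its bottoms are finite. This recovers [7, Theorem 5].

**Corollary 2.** *Some $\delta[S]$ is optimal for every regular quasi-convex $L$ if and only if $\Pr\{D>b\}=0$.*

*Proof.* If $\Pr\{D>b\}=0$, then $W=0$ and $\Gamma=L$. Splitting $L$ as in Corollary 1 gives a family that satisfies (b).

Otherwise $q=\Pr\{W>0\}>0$. Take $L_1(y)=\min\{y^+,\epsilon\}$ and $L_2(y)=\max\{-y,0\}$. Every $L_1+pL_2$ is quasi-convex, and

$$\iota(y)=\frac{\Pr\{y-\epsilon<W<y\}}{\Pr\{W>y\}}.$$

On $(0,\epsilon)$ this is at least $(1-q)/q$. On $(\epsilon,2\epsilon)$ it is at most $\Pr\{0<W<2\epsilon\}/\Pr\{W>2\epsilon\}$, which tends to zero with $\epsilon$. So (c) fails for small $\epsilon$. ∎

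*Remark.* The quantifier over $p$ in Theorem 4 matters: for a single cost function, quasi-convexity of $\Gamma$ is not sufficient. Let $D\equiv2b$, so that $B=0$ and $A$ is a mass $\alpha$ at $b$. Define $L'=(1-A)*\varphi$, where $\varphi$ equals $-1$, $1$ and $\alpha/2$ on $(-\infty,0)$, $(0,b/2)$ and $(b/2,\infty)$ respectively. Then $\Gamma$ has bottom $0$, and by (iii) no other finite level can be optimal. But Theorem 3 excludes all three remaining candidates. For $S=0$, $k_>=-\alpha/2$ on $(b,3b/2)$. For $S=\infty$, $k_<>0$ on $(0,\infty)$. For $S=-\infty$, $k_>=-1$ on $(-\infty,0)$.

## 5. Conditions on the demand distribution.

In this section $D$ has a density and $G(y)=Eh(y-D)$, where

$$\ell(x)=(1-\alpha)cx+h(x)=\eta(x^+)+\sigma((-x)^+)$$

for cost curves $\eta$ and $\sigma$. These are the net holding and shortage costs. Up to additive constants, $L(y)=E\ell(y-D)$ and $\Gamma(y)=E\ell(y-V)$. The variable $V$ has a density $f_V$, a distribution function $F_V$, and a finite moment of order $\rho$. Its law depends only on $F$, $b$ and $\alpha$.

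**Theorem 5.** *Fix $F$, $b$ and $\alpha$. Some $\delta[S]$, $S\in[-\infty,\infty]$, is optimal*

(a) *for every convex $\eta$ and every $\sigma$, if and only if $F_V$ is log-concave;*

(b) *for every $\eta$ and every convex $\sigma$, if and only if $1-F_V$ is log-concave;*

(c) *for every $\eta$ and every $\sigma$, if and only if $V$ has a log-concave density.*

*In each case the optimal levels are then the bottoms of $E\ell(y-V)$. The condition in* (a) *is already necessary for the costs $\eta(z)=z$, $\sigma(z)=p\mathbf 1\{z>0\}$, $p>0$. The condition in* (b) *is already necessary for the costs $\eta(z)=\mathbf 1\{z>0\}$, $\sigma(z)=pz$, $p>0$.*

*Proof.* Apply Theorem 4 with $L_1(y)=E\eta((y-D)^+)$ and $L_2(y)=E\sigma((D-y)^+)$, which are regular by Lemma 2. Each of the three classes is closed under multiplying $\sigma$ by $p>0$. So Lemma 2, with $X=V$, gives condition (b) of Theorem 4. This proves sufficiency and identifies the optimal levels.

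For necessity in (a), the stated costs have index $F_V/f_V$. By Theorem 4, $(\log F_V)'=f_V/F_V$ is nonincreasing on $\{F_V>0\}$. Since $\log F_V$ is locally absolutely continuous there, it is concave. In (b) the index is $f_V/(1-F_V)$, and the same reasoning applies on $\{F_V<1\}$.

For necessity in (c), let $g$ be a bounded unimodal density with its maximum at $0$, and take $\ell=g(0)-g$. By Theorem 4, $E\ell(y-V)$ has a bottom, so the density $g*f_V$ is unimodal. Every unimodal law is, after translation, a weak limit of laws with such densities $g$, and weak limits preserve unimodality. So the law of $V$ has a unimodal convolution with every unimodal law. By Ibragimov's theorem [11], a nondegenerate law with this property has a log-concave density. ∎

The next result gives conditions stated in terms of $D$ and $b$ alone. It holds for every $\alpha\in(0,1)$.

**Theorem 6.** (a) *Under Assumption 3, $F_V$ is log-concave.*

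(b) *Suppose $D=D'+X_1$ or $D=D'+X_1+X_2$, with independent summands. Suppose the $X_i$ are exponential, and $D'$ takes values in $[0,b]$ and is constant or has a log-concave density. Then $V$ has a log-concave density.*

(c) *If $D$ is bounded and $\Pr\{D>b\}>0$, then $1-F_V$ is not log-concave.*

*Proof.* (a) Take $c=0$ and $h(x)=x^++p\mathbf 1\{x<0\}$. By Theorem 2, a modified base-stock policy is optimal for every $p>0$. Now use the necessity statement in Theorem 5(a).

(b) Consider the case of two exponentials, with rates $\lambda_1,\lambda_2$. Regard each step of $Z_t$ as the nonpositive move $D'-b$, followed by $X_1$ and then $X_2$. The walk first becomes positive during one of the exponential moves. By lack of memory,

$$A=q_1\,\mathrm{law}(X_1+X_2)+q_2\,\mathrm{law}(X_2),$$

where $q_1,q_2\ge0$ and $q_1+q_2=q$. By (4), the Laplace transform of $W+X_1+X_2$ is $(1-q)/R(s)$, where

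$$R(s)=(1+s/\lambda_1)(1+s/\lambda_2)-q_1-q_2(1+s/\lambda_1).$$

This quadratic has a positive leading coefficient, $R(0)=1-q>0$ and $R(-\lambda_1)\le0$. Its zeros are therefore real and negative. So $W+X_1+X_2$ is distributed as a sum of two independent exponentials.

With one exponential, the same argument shows that $W+X_1$ is exponential with rate $(1-q)\lambda_1$. In both cases the claim follows because convolution preserves log-concavity.

(c) Let $T(x)=\Pr\{W>x\}$. The recursion for $W_t$ gives $T(x)=\alpha[1-F_V(x+b)]$ for $x\ge0$. So $T$ is continuous on $[0,\infty)$. By (4) it is positive, and $T(0)=q$. Suppose that $1-F_V$, and hence $T$, is log-concave.

Let $a=\operatorname{ess\,sup}D-b>0$. We have $Z_\tau\le a$, and $A\ge\alpha\nu$ on $(0,\infty)$, so $a$ is the largest point of the support of $A$. By (4),

$$T(x)=A((x,\infty))+\int_{(0,x]}T(x-w)\,A(dw),\qquad x\ge0.\tag{6}$$

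For $x\ge a$ this says that $\int[T(x-w)/T(x)]\,A(dw)=1$. The integrand is nondecreasing in $x$ and continuous in $w\in[0,a]$. It must therefore be constant in $x\ge a$ at every point $w$ of the support of $A$, in particular at $w=a$. Thus the concave function $\log T$ has constant increments over intervals of length $a$, and so is affine. That is, $T(x)=qe^{-\gamma x}$ for some $\gamma>0$.

Now (6) at $x=a$ gives $\int e^{\gamma w}A(dw)=1$. For $0\le x<a$ it then gives

$$0<A((x,a])=q\int_{(x,a]}e^{\gamma(w-x)}A(dw)\le qe^{\gamma(a-x)}A((x,a]).$$

Letting $x\uparrow a$ yields $q\ge1$, a contradiction. ∎

Part (b) covers exponential and two-stage Erlang demands at every capacity. For uniform demand on $[0,d]$ with $b<d$, parts (a) and (c) apply together. Every monotone shortage cost is then allowed with a convex holding cost, while some fixed holding charge, with a linear shortage cost, admits no optimal modified base-stock policy.

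The density condition in Assumption 3 cannot simply be deleted. If $D$ is uniform on $[3b,4b]$, then $F$ is log-concave. But $F_V$ is constant on $[4b,5b]$, with a value in $(0,1)$, and so is not log-concave.

We close with a consequence for service-level constraints.

**Corollary 3.** *Suppose $F_V$ is log-concave and $0<F_V(S)<1$. Fix any initial state, and consider the policies for which $\sum_t\alpha^t\Pr\{y_t<D_t\}$ is no larger than under $\delta[S]$. Among them, $\delta[S]$ minimizes $E\sum_t\alpha^t(y_t-D_t)^+$.*

*Proof.* Let $r$ be the right derivative of $\log F_V$. It is nonincreasing, and $0<r(S)<\infty$. Take $c=0$, $\eta(z)=z$ and $\sigma(z)=p\mathbf 1\{z>0\}$, with $p=1/r(S)$. Then $\Gamma'=F_V\cdot(1-pr)$ where $F_V>0$, and $\Gamma'=0$ elsewhere. So $S$ is a bottom of $\Gamma$. By Theorem 5(a), $\delta[S]$ minimizes the objective plus $p$ times the constrained quantity over all policies, and the claim follows. ∎
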